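# Kinetic Maps beyond the Edge of Stability: Global Attraction and the Exact Critical Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinetic map replaces the step of momentum gradient descent by a nonlinear function of the momentum. Itin (2026) showed that, beyond the edge of stability, such a map creates a symmetric period-two orbit, which is linearly stable when the elasticity of the map lies between 0 and 1. Whether trajectories reach this orbit was examined only numerically. We study this question in the same reduced model, for increasing concave speed profiles.

(i) The orbit attracts almost every initial state, at every step size at which it exists, provided one explicit two-point inequality holds.

(ii) The inequality is exact. If it fails, some step size has an orbit of period four, and if it fails strictly, such an orbit attracts an open set.

(iii) If the elasticity decreases to $p$, the critical momentum is an explicit function of $p$ alone. It is $(9-4\sqrt2)/7\approx0.478$ for the quartic-Legendre map, about $0.630$ for the cubic-Legendre map, and $0$ for the relativistic map.

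## 1 Introduction

Polyak (1964) introduced the heavy ball to speed up gradient descent. On a quadratic loss its behaviour is decided by a characteristic polynomial. On other losses a stable minimum can coexist with a stable cycle, even in one dimension (Lessard et al., 2016), so linearization does not tell where a trajectory ends.

The same difficulty arises at the *edge of stability* (Cohen et al., 2021), where the minimum is unstable and the iterates oscillate. Itin (2026) analysed this regime for optimizers whose step is the gradient of a kinetic energy. His Theorem 1 gives a unique symmetric period-two orbit and a criterion for its linear stability. His simulations show that a linearly stable orbit can be missed, and suggest that heavier momentum calls for a more elastic map.

We turn that local theorem into a global one and find exactly when this is possible. Our contributions are:

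1. **An exact criterion for global attraction (Theorem 1).** For a given map and momentum, all trajectories at all admissible step sizes converge to the minimum or to the symmetric orbit if and only if no such step size has an orbit of period four. This is equivalent to an explicit inequality.
2. **The elasticity required (Corollaries 2 and 3).** We compute the critical momentum for every asymptotic elasticity, with closed forms for the standard maps. At momentum $0.9$ the elasticity needed is about $0.853$.

Section 4 discusses the scope of these results. Complete proofs are in the appendices.

## 2 Background and kinetic maps

### 2.1 Related work

**Period-two orbits.** The closest global result is Theorem 1 of Ma et al. (2022). It treats gradient descent without momentum on an even one-dimensional loss whose curvature decreases to zero, and proves convergence to the two-cycle from almost every start beyond the threshold. Remark 4 extends it to the full range of momentum in which convergence holds at all step sizes.

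Litman (2026) characterizes two-cycles as critical points of a functional. Regis (2026) extends this to momentum and relates its Hessian to linear stability. The function $U$ of Appendix C is, up to a factor, that functional on antipodal pairs. Fong and Yang (2026) construct four-cycles of Adam.

**Global behaviour of the heavy ball.** Ghadimi et al. (2015) give sufficient conditions for convergence to the minimum. Cycles limit the method on smooth strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023; Fotopoulos et al., 2026). Pasechnyuk-Vilensky and Takáč (2026) give an exact dimension-uniform convergence criterion for that class. These results concern step sizes below the edge and the worst case over a class. Ours is exact for each individual profile and covers both sides of the edge.

Our energy is built from convexity inequalities between consecutive iterates, like the off-by-one inequalities of Lessard et al. It can increase along trajectories, and most of the proof deals with this.

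### 2.2 Kinetic maps

We use Itin's model; the term *kinetic map* comes from Maddison et al. (2018). Throughout, the speed profile $\phi$ is odd and $C^1$, with $\phi'(0)=1$ and $\phi'>0$, and it is **concave on $[0,\infty)$**. The step multiplier $g(z)=\phi(z)/z$ decreases strictly to $g_\infty\ge0$. The elasticity is $\varepsilon(z)=z\phi'(z)/\phi(z)$.

Two examples satisfy these assumptions:

- The Legendre power maps $\phi=s$, with $s+s^n=z$ and $n>1$. Their elasticity decreases to $1/n$. The cubic map is $n=2$ and the quartic map is $n=3$.
- The relativistic map $\phi(z)=z/\sqrt{1+z^2}$. Its elasticity decreases to $0$.

## 3 Period-four orbits and global attraction

**Reduced model.** Take one eigendirection of a quadratic, with curvature $\lambda$, learning rate $\eta$ and momentum coefficient $b\in(0,1)$. The gradient $\zeta$ and the momentum $v$ evolve by
$$v'=bv+(1-b)\zeta,\qquad \zeta'=\zeta-\eta\lambda\,\phi(v').\tag{1}$$
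Put $\kappa=(1-b)/(1+b)$ and $A=\kappa\eta\lambda$. The edge is at $A=2$. For $2<A<2/g_\infty$ the symmetric orbit has $v=\pm z^*$, where $g(z^*)=2/A$. We call $A\in(0,2/g_\infty)$ *admissible*.

For $0<y<x$ let
$$\chi(x,y)=\frac{x\phi(y)-y\phi(x)}{x\phi(x)+y\phi(y)}.\tag{2}$$
This is the tangent of the angle between $(x,y)$ and $(\phi(x),\phi(y))$. The *angle condition* is
$$\chi(x,y)<\kappa\qquad\text{for all }0<y<x.\tag{3}$$

**Theorem 1 (Global attraction).**

(i) Suppose that (3) holds. For $0<A\le2$ every trajectory of (1) converges to the minimum. For $2<A<2/g_\infty$ every trajectory converges to the symmetric period-two orbit, except those on the stable curve of the minimum, a set of Lebesgue measure zero.

(ii) If $\chi(x,y)=\kappa$, then at the admissible value $A=(x-\kappa y)/\phi(x)$ there is a period-four orbit with momenta $x,y,-x,-y$.

(iii) If $\chi(x,y)>\kappa$, then for every $A$ in the nonempty interval
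$$\frac{y+\kappa x}{\phi(y)}<A<\frac{x-\kappa y}{\phi(x)}$$
there is a period-four orbit that attracts a nonempty open set.

Consequently the following are equivalent: the angle condition; the conclusion of (i); the absence of period-four orbits at all admissible step sizes.

*Outline of the proof.* Parts (ii) and (iii) follow from the two-step map (Appendix A). For (i), we show that trajectories are bounded and that certain steps cannot occur on their limit sets (Appendix B). We then minimize an energy over the limit set. If the trajectory does not converge, the amplitude of the oscillation falls after the minimizer and later rises again. Comparing the fall with the rise gives a point of lower energy, a contradiction (Appendices C and D).

For $0\le p<1$ define
$$\kappa_c(p)=\sup_{0<r<1}\frac{r^p-r}{1+r^{1+p}},\qquad b_c(p)=\frac{1-\kappa_c(p)}{1+\kappa_c(p)}.\tag{4}$$

**Corollary 2 (Critical momentum).** Suppose that $\varepsilon(z)>p$ for all $z>0$ and that $\varepsilon(z)\to p$ as $z\to\infty$. Then the symmetric orbit attracts almost every initial state for every $A>2$ if and only if $b\le b_c(p)$. If $b>b_c(p)$, then for every sufficiently large $A$ a period-four orbit attracts a nonempty open set.

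*Proof.* Since $p<1$, we have $g_\infty=0$. With $r=y/x$ and $f=\phi(y)/\phi(x)$ we have $\chi=(f-r)/(1+rf)$, which increases with $f$. Integrating $\varepsilon>p$ gives $f<r^p$. Hence $\chi<\kappa_c(p)$, and (3) holds when $b\le b_c(p)$.

For fixed $r$ we have $f\to r^p$ as $x\to\infty$. So if $b>b_c(p)$, there is an $r$ with $\chi(x,rx)>\kappa$ for all large $x$. The midpoint of the interval in Theorem 1(iii) is continuous in $x$ and tends to infinity. These intervals therefore cover all large $A$. ∎

**Corollary 3 (Closed forms).**

| map | $p$ | $\kappa_c$ | critical momentum $b_c$ |
|---|---|---|---|
| relativistic | $0$ | $1$ | $0$ |
| quartic-Legendre | $1/3$ | $1/(2\sqrt2)$ | $(9-4\sqrt2)/7=0.4775\ldots$ |
| cubic-Legendre | $1/2$ | $\frac13\sqrt{2\sqrt3-3}$ | $0.6298\ldots$ |

*Proof.* For $p=0$ let $r\to0$. For $p=1/3$ put $t=r^{-1/3}-r^{1/3}$. The quotient in (4) is $t/(t^2+2)$, which is largest at $t=\sqrt2$. For $p=1/2$ put $t=r^{-1/2}+r^{1/2}$. The square of the quotient is $(t-2)/[(t+2)(t-1)^2]$, which is largest at $t=1+\sqrt3$. ∎

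Solving $b_c(p)=b$ gives the least sufficient asymptotic elasticity $p_*(b)$. Its values at $b=0.5$, $0.9$ and $0.99$ are about $0.356$, $0.853$ and $0.985$. Expanding (4) at $p=1$ gives
$$1-p_*(b)\sim(1-b)\min_{t>0}\frac{\cosh t}{t}\approx1.509\,(1-b)\qquad(b\to1).$$

**Remark 4 (The plain heavy ball).** Eliminating $\zeta$ from (1) gives
$$v_{t+1}=v_t+b(v_t-v_{t-1})-(1+b)A\,\phi(v_t).$$
This is Polyak's method with step $(1+b)A$ on the loss whose derivative is $\phi$. Theorem 1 therefore also gives the exact momentum range for even convex losses whose curvature decreases away from the minimum. At $b=0$, the case of Ma et al., condition (3) is automatic.

## 4 Discussion and conclusions

### 4.1 Comparison with the simulations

In Itin's Table 1, every entry with $b\le b_c(p)$ equals one, as Corollary 2 requires. Some entries with $b>b_c(p)$ also equal one, including those of the cubic map up to $b=0.99$. Those runs start at rest from a bounded range, and he reports that larger starts can end on cycles. Corollary 3 shows that, for the cubic map, competing attractors first appear exactly when $b$ exceeds $0.6298\ldots$.

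### 4.2 Limitations

Like the theorem it strengthens, Theorem 1 concerns one eigendirection with constant curvature. It does not treat directions coupled through a common norm, or non-monotone profiles such as the VR map. When (3) fails, the symmetric orbit may still attract almost every state at particular step sizes, and we do not classify these.

### 4.3 Conclusions

For the maps considered here, linear stability of the symmetric orbit puts no restriction on the momentum. Global attraction at all step sizes does, and the restriction comes entirely from period four. Once period-four orbits are excluded, there are no other cycles and no chaotic invariant sets.

## Appendix A. Setting and period-four orbits

**Setting.** Put
$$\alpha=\frac1{1+b},\qquad\beta=\frac b{1+b},\qquad\Phi=A\phi,\qquad F(w)=\Phi(w)-w.$$
Then $\alpha+\beta=1$ and $\alpha-\beta=\kappa$. By Remark 4, the sequence $w_t=(-1)^tv_t$ satisfies
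$$\alpha w_{t+1}+\beta w_{t-1}=F(w_t).\tag{5}$$
The pair $(w_t,w_{t+1})$ is an invertible linear function of $(\zeta_t,v_t)$, and (5) defines an odd $C^1$ diffeomorphism of the plane. Its constant solutions are $0$, which is the minimum, and, for admissible $A>2$, also $\pm z^*$, which give the symmetric orbit.

Since $F(x)/x$ decreases strictly, $F$ decreases strictly on $\{x>0:F(x)\le0\}$.

Call $u_t=\alpha w_{t+1}+\beta w_t$ the *level* of the step $w_t\to w_{t+1}$. Equation (5) says that the incoming and outgoing levels of $w_t$ satisfy
$$u_{t-1}+u_t=\Phi(w_t).\tag{6}$$

**Theorem 1(ii).** The equation $\chi=\kappa$ means $(x-\kappa y)/\phi(x)=(y+\kappa x)/\phi(y)$. With $A$ equal to this number, $F(y)=\kappa x$ and $F(x)=-\kappa y$. So $y,x,-y,-x,\dots$ solves (5). The step is admissible because $Ag_\infty<Ag(x)<1$.

**Theorem 1(iii).** Here $F(y)>\kappa x$ and $F(x)<-\kappa y$. So $F$ has a zero $z_0\in(y,x)$, and $F'<0$ on $[z_0,\infty)$ by concavity.

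The function $\Psi(r)=-F(F(r)/\kappa)/\kappa$ satisfies $\Psi(y)>y$ and $\Psi(z_0)=0$. Let $\bar y$ be its first fixed point in $(y,z_0)$, and put $\bar x=F(\bar y)/\kappa>0$. Then $F(\bar x)=-\kappa\bar y$, so $\bar x>z_0$ and $\bar y,\bar x,-\bar y,-\bar x$ is an orbit.

Two steps of (5) send the pair $(-X,Y)$ to the negative of $(-X',Y')$, where
$$X'=\frac{\beta X+F(Y)}\alpha,\qquad Y'=\frac{\beta Y-F(X')}\alpha.$$
At $(\bar x,\bar y)$ this map has determinant $b^2$ and trace $2b-(1+b)^2Q$, with $Q=F'(\bar x)F'(\bar y)$. We have $Q<1$ because $F'>-1$ and $F'(\bar x)<0$. We have $Q\ge-\kappa^2$ because $\Psi'(\bar y)\le1$.

If $Q>-\kappa^2$, the trace has modulus less than $1+b^2$, and the orbit is linearly stable.

If $Q=-\kappa^2$, then $F'(\bar y)>0$, so the map preserves the coordinatewise order near $(\bar x,\bar y)$. Take $Y$ slightly below $\bar y$ and $X=F(Y)/\kappa<\bar x$. Then $X'=X$ and $Y'=(\beta Y+\kappa\Psi(Y))/\alpha>Y$. The iterates of $(X,Y)$ therefore increase to a fixed point, which is $(\bar x,\bar y)$ by the choice of $\bar y$. By monotonicity the whole rectangle $[X,\bar x]\times[Y,\bar y]$ converges to it. ∎

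## Appendix B. Boundedness and the limit set

From now on (3) holds and $A$ is admissible. We use three consequences of (3).

First, for $x>0$ and $y\ge0$,
$$F(x)\le-\kappa y\quad\Longrightarrow\quad F(y)<\kappa x.\tag{7}$$
For $y<x$ this follows from (3) in the form $\Phi(y)(x-\kappa y)<\Phi(x)(y+\kappa x)$. For $y\ge x$ we have $F(y)\le0$.

Second, (3) at the pair $(r+h,r)$ reads
$$2\Phi(r)(\beta h-\kappa r)<\big(\Phi(r+h)-\Phi(r)\big)(2\alpha r+\kappa h)\qquad(r,h>0).\tag{8}$$

Third, bound the increment in (8) by $\Phi'(r)h$ and put $\tau=r/h$. For all $r,\tau>0$ this gives
$$2\tau(\beta-\kappa\tau)<\varepsilon(r)(2\alpha\tau+\kappa).\tag{9}$$
The choice $\tau=b/2$ yields $\varepsilon(r)>\varepsilon_1:=b^2(1+b)/2$.

**Lemma 5.** If $A\le1$, every solution of (5) tends to $0$. If $A>1$, every solution is bounded, and $F(x)>-\kappa x$ at every positive limit point $x$ of $|w_t|$.

*Proof.* Write $\Phi_t=\Phi(w_t)$ and
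$$E_t=u_t^2-2\alpha\beta\,\Phi_t(w_{t+1}-\kappa w_t).$$
Completing the square gives $E_t\ge(u_t-\beta\Phi_t)^2+\beta^2\Phi_t(2w_t-\Phi_t)$. This is bounded below, because $\Phi(w)<2w$ for large $w$.

By (5), $u_t-u_{t-1}=\kappa(F(w_t)-w_t)+2\alpha\beta(w_{t+1}-w_{t-1})$. Multiplying by (6) gives
$$E_t-E_{t-1}=\kappa\Phi_t(F(w_t)-w_t)+2\alpha\beta\big[\Phi_{t-1}w_t-\Phi_tw_{t-1}-\kappa\Phi_{t-1}w_{t-1}+\kappa\Phi_tw_t\big].$$
By (3) and oddness, the bracket is at most $2\kappa\Phi_tw_t$. Since $4\alpha\beta=1-\kappa^2$,
$$E_t-E_{t-1}\le\kappa f(w_t),\qquad f(w):=\Phi(w)\big(F(w)-\kappa^2w\big).\tag{10}$$
If $A\le1$, then $f(w)\le-\kappa^2w\Phi(w)$, so $w_t\to0$.

Let $A>1$, and suppose first that $F(x)>-\kappa x$ for all $x>0$. Then $0<Ag_\infty<2$, and $F(w)=(Ag_\infty-1)w+o(|w|)$ at infinity. The linear part of (5) has both roots inside the unit disc, so it contracts some norm. Hence every solution is bounded.

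Otherwise $F(X_0)=-\kappa X_0$ for some $X_0>0$. By (7), $F<\kappa X_0$ on $[0,X_0]$. Also $F(x)>-\kappa x$ on $(0,X_0)$. We can therefore choose $X$ slightly below $X_0$ with
$$|F|\le\kappa X\ \text{ on }[-X,X],\qquad F(X)-\kappa^2X<-\kappa X.$$
The square $[-X,X]^2$ is forward invariant under (5), because $\kappa+\beta=\alpha$. Moreover, $f(w)\le\kappa X\Phi(X)$ for $|w|\le X$, while $f(w)\le f(X)<-\kappa X\Phi(X)$ for $|w|>X$.

If a solution never entered the square, (10) would lower $E_t$ by a fixed positive amount every two steps. This is impossible, so every solution enters the square. ∎

Fix $A>1$ and a solution of (5). Let $\Lambda$ be the union of its $\omega$-limit set in the plane and the negative of that set. Then $\Lambda$ is compact and consists of two-sided orbits. A *node* is a term of such an orbit; it has a predecessor, a successor and two levels.

**Lemma 6.** If a node $x>0$ has successor $y$, then $F(x)>\kappa\min(y,0)$.

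*Proof.* Call a node $w_t>0$ *exceptional* if $F(w_t)\le-\kappa\max(w_{t-1},0)$.

Suppose that $w_t>0$ is not exceptional and that $F(w_t)\le0$. Then $w_{t-1}>0$ and $-\kappa w_{t-1}<\alpha w_{t+1}+\beta w_{t-1}\le0$. Hence
$$0<-w_{t+1}<w_{t-1},\qquad F(w_t)>\kappa w_{t+1}.\tag{11}$$
It is therefore enough to show that no node is exceptional.

Otherwise, by compactness, there is a largest exceptional node $X=w_t$. Write $y=w_{t-1}$ and $x=-w_{t-2}$, so that $\alpha X-\beta x=F(y)$. We claim that $x>X$.

- If $y\ge0$, then $F(y)<\kappa X$ by (7), which gives the claim.
- If $-X\le y<0$, then $F(y)<\kappa|y|\le\kappa X$ by Lemma 5, which gives it again.
- If $y<-X$, the node $-y$ of the negated orbit is not exceptional, and (11) gives $X<x$.

So the node $x$ of the negated orbit is not exceptional, and $F(x)<F(X)\le0$. Its successor is $-y$. Now (11) gives $y>0$ and $F(x)>-\kappa y\ge F(X)$, a contradiction. ∎

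## Appendix C. Energy and valleys

Let $K(w)=\int_0^w\Phi$, and define
$$U(w)=w^2-K(w),\qquad H(w,u)=u^2-K(w)-\Phi(w)(u-w).$$
Since $K$ is strictly convex, $H(w,u)\ge U(u)$, with equality only at $w=u$. We also have
$$H(w,u)-H(w,u')=(u-u')\big(u+u'-\Phi(w)\big),\tag{12}$$
$$H(x,u)-H(w,u)=\int_w^x\Phi'(r)(r-u)\,dr.\tag{13}$$
By (6) and (12), $H(w_t,u_{t-1})=H(w_t,u_t)$. This common value is the *energy* $V(w_t)$ of the node. It is a continuous even function of the pair $(w_t,w_{t+1})$.

A step $w\to w'$, with level $u=\alpha w'+\beta w$, lowers the energy by
$$c(w,w'):=H(w,u)-H(w',u)=\int_w^{w'}\Phi-\big(\alpha\Phi(w)+\beta\Phi(w')\big)(w'-w).\tag{14}$$
This quantity can be negative.

**Lemma 7.** Let $0\le y\le x$ and $x>0$.

(a) If $y<x$, then $c(y,x)>0$ and $c(x,y)+c(y,x)>0$.

(b) If $-x\le a\le y$, then $c(a,x)\ge c(a,y)+c(y,x)+\kappa(\Phi(x)-\Phi(y))(y-a)$.

(c) $c(x,-y)+c(y,x)>0$.

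(d) If $0\le a\le y$ and $a<x$, then $c(x,a)+c(a,y)+c(y,x)>0$.

*Proof.* Put $d_1=y-a$, $d_2=x-y$, $P=\Phi(y)-\Phi(a)$ and $R=\Phi(x)-\Phi(y)$.

(a) By concavity, $\int_y^x\Phi$ is at least its trapezoid approximation, so $c(y,x)\ge\kappa Rd_2/2$. The sum equals $\kappa Rd_2$.

(b) We have $c(a,x)-c(a,y)-c(y,x)=\alpha Pd_2-\beta Rd_1$, so it suffices to show $Pd_2\ge Rd_1$. For $a\ge0$ this is concavity. For $a<0$ it follows from $P\ge d_1\Phi(x)/x$ and $R\le d_2\Phi(x)/x$.

(c) The sum equals $\kappa(x\Phi(x)+y\Phi(y))-x\Phi(y)+y\Phi(x)$. This is positive by (3), and directly for $y=0$ or $y=x$.

(d) By (a) we may assume $d_1,d_2>0$. The sum equals $R(\alpha d_1+\kappa d_2)-P(\beta d_2-\kappa d_1)$, so we may also assume $\beta d_2>\kappa d_1$. Apply (8) with $r=y$ and $h=yd_2/d_1\ge d_2$. Concavity gives $\Phi(y)\ge Py/d_1$ and $\Phi(y+h)-\Phi(y)\le Ry/d_1$. Hence $2P(\beta d_2-\kappa d_1)<R(2\alpha d_1+\kappa d_2)$, which suffices. ∎

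**Valleys.** A *valley* consists of a *descent* $e_0>e_1>\cdots$ of consecutive positive nodes and an *ascent* $\cdots\le a_{n-1}\le a_n$ of consecutive nodes, with $a_n>0$ and $a_{n+1}<a_n$. They are joined in one of three ways.

- *Turning.* The descent ends at $e_k$ with $k\ge1$. The ascent starts at the same node, $a_0=e_k$, and $n\ge1$.
- *Crossing.* The descent ends at $e_k$ with $k\ge0$. The ascent starts at the corresponding node $a_0=-e_k$ of the negated orbit, with $a_1\ge0$ and $n\ge1$.
- *Through the origin.* Both are infinite, with $e_i\to0$ as $i\to\infty$ and $0<a_j\to0$ as $j\to-\infty$.

Write $\tilde u_j=\alpha a_{j+1}+\beta a_j$ for the levels of the ascent. They are nondecreasing for $j\le n-1$.

For $e_i\le a_n$, let $j=j(i)$ be the least index with $a_j\ge e_i$. In the first two types we take the least such $j\ge1$. Put
$$D_i=V(a_{j-1})-V(e_i)-c(a_{j-1},e_i).$$
Since $V(a_j)=V(a_{j-1})-c(a_{j-1},a_j)$, Lemma 7(b) gives
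$$V(e_i)-V(a_j)\ge c(e_i,a_j)+\kappa\big(\Phi(a_j)-\Phi(e_i)\big)(e_i-a_{j-1})-D_i.\tag{15}$$

**Lemma 8.** Let $e_i\le a_n$.

(a) Let $i\ge1$, and let $u$ be the incoming level of $e_i$. If $j(i)<\ell\le n$ and $\tilde u_{\ell-1}\le\min(u,\tilde u_\ell)$, then $V(e_i)-V(a_\ell)\ge c(e_i,a_\ell)$.

(b) $D_i<0$, except that $D_k=0$ in a turning valley.

*Proof.* (a) Put $j=j(i)$, $y=e_i$, $a=a_\ell$ and $u'=\alpha a+\beta y$. Since $a_{j-1}\le y\le a_{\ell-1}$,
$$\tilde u_{j-1}\le u'\le\tilde u_{\ell-1}\le\min\big(u,\Phi(a)/2\big).$$
Also $\Phi(y)\le\Phi(a_j)=\tilde u_{j-1}+\tilde u_j\le u'+u$. Applying (12) twice,
$$V(a)=H(a,\tilde u_{\ell-1})\le H(a,u')=H(y,u')-c(y,a)\le H(y,u)-c(y,a).$$
This is the claim, because $H(y,u)=V(y)$.

(b) Put $e=e_i$, $j=j(i)$ and $a=a_{j-1}$. Let $u$ be the outgoing level of $e$.

*A comparison.* Suppose that $a_{j-2}$ belongs to the ascent and that $\tilde u_{j-2}\ge u$. Then $\tilde u_{j-2}\le a<e$ and $\tilde u_{j-2}\le\Phi(a)/2<\Phi(e)/2$. By (13) and (12),
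$$V(a)=H(a,\tilde u_{j-2})<H(e,\tilde u_{j-2})\le H(e,u)=V(e).$$
Since $c(a,e)>0$, we get $D_i<0$.

*The last node, $i=k$.* In a turning valley $j=1$ and $D_k=0$. In a crossing valley there are three cases.

- If $j=1$, then $D_k=-c(-e,e)=-2\kappa e\Phi(e)<0$.
- If $j=2$, then $D_k=-c(e,-a_1)-c(a_1,e)<0$ by Lemma 7(c).
- If $j\ge3$, then $\tilde u_0=-u$ gives $\tilde u_{j-2}\ge\tilde u_1=\Phi(a_1)+u\ge u$, and the comparison applies.

*Earlier nodes.* Put $y=e_{i+1}$ and $j'=j(i+1)\le j$.

- If $j'=j$, then $D_i-D_{i+1}=c(a,y)-c(a,e)-c(e,y)<0$ by Lemma 7(a,b).
- If $j'=j-1$, then (15) and Lemma 7(d) give $D_i\le D_{i+1}-c(e,y)-c(y,a)-c(a,e)<D_{i+1}$.
- If $j'\le j-2$, either the comparison applies, or part (a) applies to $e_{i+1}$ with $\ell=j-1$. In the latter case $D_i\le-c(e,y)-c(y,a)-c(a,e)<0$.

Thus $D_i<\max(D_{i+1},0)$. For a finite descent, backward induction finishes the proof. In a valley through the origin, $D_i\to0$ as $i\to\infty$. The same inequality then gives $D_i\le0$ for all $i$, and hence $D_i<0$. ∎

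## Appendix D. Proof of Theorem 1(i)

**Proposition 9.** The first node $e_0$ of a valley does not minimize $V$ on $\Lambda$.

*Proof.* Suppose that $x=e_0$ does. Let $u^-$ and $u$ be its incoming and outgoing levels, and put $z=a_n$. If $z\ge x$, then (15) and Lemma 8(b) give $V(a_{j(0)})<V(x)$. So $z<x$.

Let $w<x$ be any node, and let $\tilde u\le w$ be one of its levels. By (12), minimality and (13),
$$(\tilde u-u)(\tilde u-u^-)=H(x,\tilde u)-V(x)\ge H(x,\tilde u)-V(w)=\int_w^x\Phi'(r)(r-\tilde u)\,dr>0.\tag{16}$$

*Step 1: the descent has a second node.* Otherwise the valley is a crossing one and $u=\beta x-\alpha a_1$. Lemma 6 gives $\Phi(x)>x-\kappa a_1$, so $u^->\alpha x+\beta a_1$. Since $a_2\le z<x$,
$$u\le\Phi(a_1)+u=\tilde u_1=\alpha a_2+\beta a_1<u^-.$$
This contradicts (16) with $\tilde u=\tilde u_1$ and $w=\max(a_1,a_2)$. Hence $y=e_1>0$ exists, and Lemma 6 gives $\Phi(x)>x$.

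*Step 2: choice of a node on the ascent.* Both levels of $z$ are at most $z$. From now on $\tilde u$ denotes the larger one, so that $\Phi(z)/2\le\tilde u\le z$. We claim that $\tilde u>\max(u,u^-)$.

If not, (16) gives $\tilde u<\underline u:=\min(u,u^-)$. When $\underline u\le z$, we get
$$V(z)\le H(z,\underline u)<H(x,\underline u)=V(x).$$
When $\underline u>z$, we use $U'(r)=2r-\Phi(r)>0$ for $r>z$ to get
$$V(z)\le H(z,z)=U(z)<U(\underline u)\le V(x).$$
Both contradict minimality, which proves the claim. In particular $z>u>y$, so $j=j(1)$ is defined.

For $y\le w<x$, the definitions of $H$ and $c$ and (13) give
$$c(x,y)+c(y,w)=\int_w^x\Phi'(r)(r-u)\,dr-\big(\Phi(w)-\Phi(y)\big)(u-\alpha w-\beta y).\tag{17}$$
Write $\tilde u=\tilde u_\ell$ with $\ell\in\{n-1,n\}$. Suppose that $\ell<j$. Then $j=n$ and $a_{n-1}\le y$, so $\alpha z+\beta y\ge\tilde u>u$. By (15), Lemma 8(b) and (17), $V(x)-V(z)\ge c(x,y)+c(y,z)>0$, which is impossible.

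Thus $\ell\ge j$, and the node $s=a_\ell$ satisfies $y\le s\le z$.

*Step 3: the energy balance.* Rescale so that $x-y=1$. This replaces $\Phi(w)$ by $\Phi(Lw)/L$ for a constant $L>0$ and preserves all hypotheses. Define
$$\xi=s-y,\qquad d=1-\xi,\qquad\delta=\beta-\alpha\xi=\beta d-\kappa\xi,\qquad m=y-a_{\ell-1},$$
$$P=\Phi(s)-\Phi(y),\qquad R=\Phi(x)-\Phi(s),\qquad\nu=\tilde u-u,\qquad\mu=\tilde u-u^-,$$
and $I=\int_z^x\Phi'(r)(r-\tilde u)\,dr$. Then $\nu,\mu,I>0$, and (16) says that $\nu\mu\ge I$.

By (6), the incoming level of $s$ is $\Phi(s)-\tilde u=u-R-\mu$, which is below $u$ and $\tilde u$. By definition it also equals $u-\delta-\beta m$. Hence
$$\beta m=R+\mu-\delta.\tag{18}$$
If $\ell=j$, then $m\ge0$ and we use (15) with Lemma 8(b). If $\ell>j$, then $m\le0$ and we use Lemma 8(a). With $m_+=\max(m,0)$, both give
$$V(y)-V(s)\ge c(y,s)+\kappa Pm_+.$$
Also $V(x)-V(y)=c(x,y)$ and $V(s)-V(z)=-\int_s^z\Phi'(r)(r-\tilde u)\,dr$. Add these three relations, and use (17) and $V(x)\le V(z)$:
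$$I+\nu R+\kappa Pm_+\le P\delta.\tag{19}$$
In particular $P$, $\xi$ and $\delta$ are positive.

Put $\sigma=\Phi'(x)$, $J=R-\sigma d\ge0$ and $M=(\kappa+\xi)/2$. We have $\int_s^z(r-\tilde u)\,dr=-\kappa(z-s)^2/2\le0$. Therefore $I\ge\sigma\int_s^x(r-\tilde u)\,dr=\sigma d(M-\nu)$, that is,
$$I+\nu R\ge\sigma dM+\nu J.\tag{20}$$
Next apply (8) with $r=s$ and $h=sd/\xi$. Concavity gives $\Phi(s)\ge Ps/\xi$, and the tangent at $x$ gives $\Phi(s+h)-\Phi(s)\le J+\sigma h$. The result is $P\delta<M(\sigma d+J\xi/s)$. With (19) and (20),
$$JB>\frac{\kappa Pm_+}{\xi},\qquad\text{where }B:=\frac Ms-\frac\nu\xi.\tag{21}$$
Hence $J>0$ and $B>0$. We now bound $B$ from both sides.

*Step 4: the upper bound.* Put $\theta=\nu/M$, $q=M/\xi$ and $\rho=\theta q$. Since $s>\xi$ and $B>0$, we have $\theta<1$.

From $\Phi(x)>x$ we get $y+\beta+\nu=\tilde u>u^->x-u=\alpha$. So $s>\kappa+\xi-\nu=M(2-\theta)$, and
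$$B+\rho=\frac Ms<\min\Big(q,\ \frac1{2-\theta}\Big).\tag{22}$$
In particular $\rho<1$.

*Step 5: the lower bound.* Let $\varepsilon=\varepsilon(x)>\varepsilon_1$. Then $\sigma=\varepsilon\Phi(x)/x>\varepsilon$. We have $\delta/d<\beta$, and (9) with $\tau=\xi/d$ gives $\delta/d<\varepsilon q$. By (18), $\mu\ge I/\nu$ and (20),
$$\beta m\ge J+d\Big(\frac\sigma\theta-\frac\delta d\Big)\ge J+d\,\varepsilon_1W,\qquad W:=\frac1\theta-\min\Big(q,\frac\beta{\varepsilon_1}\Big).$$
Here $W>0$ because $\rho<1$.

Concavity gives $P/\xi\ge R/d\ge\sigma>\varepsilon_1$. It also gives $R/d\le\Phi(x)/x=\sigma/\varepsilon$, so $J\le(1-\varepsilon_1)R$. Substituting into (21),
$$B>\frac\kappa\beta\Big(\frac Rd+\frac RJ\,\varepsilon_1W\Big)\ge\frac{1-\varepsilon_1+W}{C},\tag{23}$$
where
$$C:=\frac{\beta(1-\varepsilon_1)}{\kappa\varepsilon_1}=\frac{2+2b+b^2}{b(1+b)}=\frac2b+\beta.$$

*Step 6: the bounds are incompatible when $b\ge2/3$.* Here $C<4$. The function
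$$\varepsilon_1+\frac\beta{\varepsilon_1}=\frac{b^2(1+b)}2+\frac2{b(1+b)^2}$$
is convex in $b$. Its values at $b=2/3$ and $b=1$ are $\frac{10}{27}+\frac{27}{25}$ and $\frac32$, so it is at most $\frac32$. Thus (23) gives $4B>1/\theta-1/2$.

Averaging the two bounds in (22), with weights $\theta$ and $1-\theta$, gives $B<(1-\theta)/(2-\theta)$. Together these imply $8\theta(1-\theta)>(2-\theta)^2$. This says $(3\theta-2)^2<0$, which is false.

*Step 7: the bounds are incompatible when $b<2/3$.* Since $\delta>0$, we have $\xi<b$. Therefore
$$q>\frac{\kappa+b}{2b}=\frac{1+b^2}{2b(1+b)}\ge\frac C6,$$
where the last inequality is $1-2b+2b^2\ge0$. Also $(1-\varepsilon_1)/C=b(1-b^2)/2\ge5b/18$, and $W\ge q(1-\rho)/\rho$. So (23) gives
$$B>\frac{5b}{18}+\frac{1-\rho}{6\rho}.$$

The minimum of $\rho/\theta$ and $1/(2-\theta)$ in (22) is at most their mediant $(1+\rho)/2$. It is also at most $(1+\theta)/2$, and $\theta=\rho/q<6\rho/C<3b\rho$. With $\gamma=\min(b,1/3)$ we obtain
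$$B<\frac12-\rho\Big(1-\frac{3\gamma}2\Big).$$
Combining the two bounds and using the arithmetic–geometric mean inequality,
$$\frac23>\frac{5\gamma}{18}+\frac1{6\rho}+\rho\Big(1-\frac{3\gamma}2\Big)\ge\frac{5\gamma}{18}+\sqrt{\frac23-\gamma}.$$
The right side decreases on $[0,1/3]$, so it is at least $\frac5{54}+\frac1{\sqrt3}=0.6699\ldots>\frac23$. This contradiction proves the proposition. ∎

**Theorem 1(i).** By Lemma 5 we may take $A>1$. Put $w^*=0$ if $A\le2$ and $w^*=z^*$ if $A>2$.

*The constant solutions $\pm w^*$ attract a neighbourhood.* The point $w^*$ is a strict local minimum of $U$. So $V$ has a strict local minimum at the pair $(w^*,w^*)$. Near this pair,
$$c(w,w')=\big(\tfrac\kappa2\Phi'(w^*)+o(1)\big)(w'-w)^2.$$
Hence small sublevel neighbourhoods of $V$ are forward invariant, and in them $w_{t+1}-w_t\to0$. Since the constant solutions are isolated, $w_t\to w^*$. The same holds at $-w^*$.

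Now suppose that some solution of (5) does not converge. Its set $\Lambda$ then contains neither $(w^*,w^*)$ nor $(-w^*,-w^*)$.

*The origin.* If $\Lambda$ contains the origin, then $A>2$. The origin is then a saddle with positive eigenvalues, the roots of $\alpha r^2-(A-1)r+\beta$. We use the standard Butler–McGehee argument. The solution comes arbitrarily close to the origin, but leaves a small closed ball around it infinitely often. Along ever closer approaches, its last points before leaving accumulate at a nonzero point of $\Lambda$ whose backward orbit stays in the ball.

This point lies on the unstable curve. So $\Lambda$ contains an orbit that is positive and increasing for very negative times and tends to $0$ as $t\to-\infty$. By Lemma 7(a), $V<0$ on that part of the orbit, whereas $V=0$ at the origin.

*The minimizer.* In all cases, then, the minimum of $V$ on $\Lambda$ is attained at a node $x$ of a nonconstant orbit. If the successor of $x$ equals $x$, it has the same energy and a different successor, and we use it instead. Changing sign if necessary, assume that $x\ge0$, and that the successor is positive if $x=0$. By Lemma 7(a) the successor cannot exceed $x$. So $x>0$ and its successor is smaller.

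Follow the orbit from $e_0=x$ for as long as it is positive and strictly decreasing.

- If this stops at $e_k$, the next node is either at least $e_k$ or at most $0$. This starts a turning or a crossing ascent. In the crossing case, $a_1=0$ implies $a_2=be_k>0$.
- If it never stops, the descent converges to a constant solution in $\Lambda$, which must be $0$. We take the orbit on the unstable curve as the ascent.

In each case the ascent contains a positive node. It cannot be nondecreasing forever, since it would then converge to a positive constant solution in $\Lambda$. So $x$ is the first node of a valley, contrary to Proposition 9.

Every solution of (5) therefore converges to a constant solution. For $A\le2$ this is the minimum. For $A>2$ it is the minimum or the symmetric orbit. In that case, by the stable manifold theorem, the states converging to the minimum form an injectively immersed $C^1$ curve, which has measure zero. ∎
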